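# A Short Proof of the Approximation Theorem for k-Link Paths in Weighted Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daescu, Mitchell, Ntafos, Palmer and Yap showed how to compute, in a weighted planar subdivision, a path with $O(k)$ links whose weighted length is within a factor $1+\varepsilon$ of the best $k$-link path. We give a short, self-contained proof. For a triangulation with $n$ vertices and nonnegative weights, with source and target made up of faces, edges or vertices, we obtain $3k$ links in $O((\delta n)^4+k(\delta n)^2)$ time on a real RAM. As in their work, $\delta=O(\frac1\varepsilon\log\frac1\varepsilon)$, with a constant that depends on the geometry. It does not depend on the weights. The proof needs no solver for optimal single links and no general position assumption.

## 1 Introduction

In a weighted subdivision, each face charges a nonnegative price per unit of distance, and the weighted length of a path is the total it pays. A cheapest path may turn many times, which is undesirable when it is to be flown or driven. The *$k$-link shortest path problem* asks for a cheapest path from a source to a target among those with at most $k$ segments, or links. We consider its approximate version, in which the output may have $O(k)$ links and may exceed the optimum by a factor $1+\varepsilon$.

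**Related Work.** Mitchell, Piatko and Arkin [8] treated $k$-link shortest paths without weights. Mitchell and Papadimitriou [7] treated weighted shortest paths without a link bound. From later work on the second problem we borrow two ideas: Steiner points placed in geometric progression, as in Aleksandrov, Maheshwari and Sack [1], and Sun and Reif's detour to a nearby vertex through the cheapest face visited [9].

Finding an optimal single link already leads to nonlinear optimization [2]. Weighted length is piecewise linear under translation of a link, so an optimal link can be taken through a vertex [6]. Cheung and Daescu [3] show that links passing between the same Steiner points have almost equal weighted length, up to an additive error. They control that error by letting the Steiner points depend on the weights.

The result we reprove is due to Daescu, Mitchell, Ntafos, Palmer and Yap [4, Theorems 3 and 4]. It has two versions, each searching a graph of size $O((\delta n)^2)$ in $O(k(\delta n)^4)$ time, where $\delta$ bounds the number of Steiner points on an edge. The first gives $5k-2$ links and builds its graph by solving $O((\delta n)^2)$ single-link problems exactly. The second gives $14k$ links and builds its graph in $O(n(\delta n)^4)$ time. It avoids exact solutions by a further normalization of paths, which uses general position to limit the number of vertices that a link can pass closely. The same authors later reduced the number of links to $2k-1$ [5]. We do not recover that sharper count.

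**Our Results.** Theorem 1 gives a single algorithm that returns at most $3k\le 5k-2$ links. Its graph has size $O((\delta n)^2)$, is built in $O((\delta n)^4)$ time, and is searched in $O(k(\delta n)^2)$ time. Construction and search together fit within the search time of [4]. The algorithm therefore meets the guarantees of both versions on accuracy, links, graph size and total time.

The simplification concerns links that pass close to vertices. If a link clips the corner of a heavy face, a tiny rotation can multiply its cost by an arbitrarily large factor. We observe that its length in each face, though not nearly constant under rotation, is nearly *linear*. Hence one of the two directions of rotation is almost free, however many corners are clipped. This is an approximate analogue, for rotations, of the translation argument in [4, 6]. Two rotations put any link on a line through two Steiner points, and the algorithm tries all such lines. This step replaces both the exact solver and the further normalization. No result from the cited papers is assumed.

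**Preliminaries.** Let $R$ be a triangulation of a polygonal region, with $n$ vertices and a nonnegative weight on each face. Faces and edges are closed, and $E$ denotes the union of the edges. As usual, an edge has the least weight of its incident faces. Paths stay in the region. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for weighted length. The source $R_s$ and target $R_t$ are disjoint, and each is a union of faces, edges and vertices. A source or target point is first made a vertex.

A *chord* is a segment, possibly of length zero, between two boundary points of one face. Its *carrier* is an edge containing it if there is one, and that face otherwise. The weight $w(c)$ of a chord $c$ is that of its carrier. Thus $\|c\|=w(c)|c|$, and
$$\|c'\|\le w(c)\,|c'|\quad\text{for every segment $c'$ in the carrier of $c$.}\tag{1}$$
If an end of $c$ is interior to an edge $e$, then the carrier contains $e$ and $w(c)\ge w(e)$.

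The *stops* of a line $\ell$ are the vertices on $\ell$ and the points where $\ell$ meets an edge not contained in $\ell$. A *leg* is either a single chord, or a path $pxyq$ in which $px$ and $yq$ are chords and $x,y$ are stops of one line, possibly equal. We view a leg as a sequence of chords by subdividing $xy$ at the stops. A leg remains a leg, or vanishes, if we delete chords at one end or move an end to another point of $E$ in the carrier of its chord. In a path made of legs, the ends of the legs are called *joints*.

## 2 Approximating k-Link Paths by k Legs

We cut a given path into legs, move the joints to Steiner points, and then round each leg separately.

**Lemma 1.** *For every path $P$ from $R_s$ to $R_t$ with at most $k$ links, there is a path $P_1$ from $R_s$ to $R_t$ with at most $k$ legs and $\|P_1\|\le\|P\|$. Moreover, every joint interior to an edge $e$ has an incident chord not contained in $e$.*

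*Proof.* Trim $P$ so that it meets $R_s$ only at its start and $R_t$ only at its end. Both ends then lie in $E$. On each link, mark the stops of its line and any endpoint that lies in $E$. Between consecutive marks, $P$ stays in one edge or in the interior of one face, so the chord joining the marks costs no more than the subpath. While three consecutive marks lie on one edge, remove the middle one, which cannot increase the total cost of the chords. Let $P_1$ be the resulting sequence of chords.

Cut $P_1$ after each chord whose subpath of $P$, excluding its first point, contains a turn. There are at most $k-1$ cuts. Within each part, the marks other than the two ends are interior to a single link of $P$, so they are stops of its line. Each part is therefore a leg.

The last assertion holds at a cut because no three consecutive marks share an edge. If the start of $P_1$ is interior to $e$, then $e\subseteq R_s$, so the next mark is not on $e$. The same applies at the other end. ∎

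**Steiner points.** Let $0<\varepsilon\le1/2$ and put $\eta=\varepsilon/30$. For a vertex $v$, let $\rho_v$ be half the distance from $v$ to the nearest edge not incident to it, and let $D_v$ be the open disk of radius $\rho_v$ about $v$. These disks are disjoint, and every edge or face that meets $D_v$ contains $v$.

For $x$ on an edge $e$, let $d(x)$ be the distance from $x$ to the union of the other edges. Walk from the midpoint of $e$ toward each endpoint $v$, taking from the current point $x$ a step of length $\eta\,d(x)\le\eta|xv|$. For $j=1,2,3$, let $S_j$ consist of the vertices and the points of all these walks, each walk ending at its first point within distance $\eta^j\rho_v$ of $v$. Thus $S_1\subseteq S_2\subseteq S_3$. The algorithm uses only $S_3$.

On the half of $e$ next to $v$, the ratio $d(x)/|xv|$ is positive, continuous, and constant near $v$. It therefore has a lower bound $\kappa>0$, and the walk has $O(\frac1{\kappa\eta}\log\frac{|e|}{\eta\rho_v})$ steps. So the maximum number $\delta$ of points of $S_3$ on an edge is $O(\frac1\varepsilon\log\frac1\varepsilon)$, with a constant depending only on the geometry. The spacing rule is that of [1, 4]. Stopping at $\eta^3\rho_v$ instead of $\eta\rho_v$ changes the bound only by a constant factor.

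The set $S_j$ divides the edges into closed segments, the *$j$-pieces*. Those containing a vertex are *end pieces*, and the others are *inner*.

**Lemma 2.** *Let $I$ be a piece of an edge $e$, let $x\in I$, and let $z\in E\setminus e$. Then $|I|\le2\eta|xz|$ if either (a) $I$ is inner, or (b) $I$ is a $(j+1)$-piece and $z\in S_j$.*

*Proof.* An inner piece has an endpoint $a$ with $|I|=\eta\,d(a)$, and $|xz|\ge|az|-|I|\ge(1-\eta)d(a)$. This proves (a).

For (b), it remains to consider an end piece at a vertex $v$, so $|I|\le\eta^{j+1}\rho_v$. By the stopping rule, every point of $S_j\setminus\{v\}$ is at distance at least $(1-\eta)\eta^j\rho_v$ from $v$. Hence $|xz|\ge(1-2\eta)\eta^j\rho_v\ge|I|/(2\eta)$. ∎

The second half of the next proof is the detour of Sun and Reif [9], also used in [4]. We need it only at joints.

**Lemma 3.** *For $P_1$ as in Lemma 1, there is a path $P_2$ from $R_s$ to $R_t$ with at most $k$ legs, all joints in $S_1$, and $\|P_2\|\le(1+8\eta)(1+2\eta)^2\|P_1\|$.*

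*Proof.* Move each joint that lies in an inner 1-piece $I\subseteq e$ to an endpoint of $I$. By (1), this adds at most $w(c)|I|$ to the cost of an incident chord $c$. If $c\not\subseteq e$, that is at most $2\eta\|c\|$ by Lemma 2(a). If $c\subseteq e$, the other incident chord $c'$ is not in $e$, and $w(c)|I|\le w(c')|I|\le2\eta\|c'\|$. Each chord of $P_1$ is charged at most twice at each end, so the total increase is at most $8\eta\|P_1\|$. The ends of the path stay in $R_s$ and $R_t$, which contain every edge whose interior they meet.

Each joint still outside $S_1$ is within $\eta\rho_v$ of some vertex $v$. Cut the path at these joints. For every part $Q$ with such a joint $x_0$ as an end, we move that end to $v$ as follows.

If $Q\subseteq D_v$, replace $Q$ by the point $v$. Otherwise, follow the chords $x_0x_1,x_1x_2,\dots$ of $Q$ up to and including the first that leaves $D_v$. Among these, let $x_{i-1}x_i$ have the least weight $w$. Then $\|Q\|\ge w(1-\eta)\rho_v$. The carrier of $x_{i-1}x_i$ meets $D_v$, so it contains $v$. Delete the preceding chords and move $x_{i-1}$ to $v$. By (1) and the choice of $w$,
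$$\|vx_i\|\le w|vx_0|+w|x_0x_1\cdots x_i|\le w\eta\rho_v+\|x_0x_1\cdots x_i\|.$$
So $\|Q\|$ grows by a factor of at most $1+2\eta$. Each part is treated at most twice.

An end of a part only ever moves from a point of some $D_v$ to $v$. Since the disks are disjoint, consecutive parts still meet. Also, $R_s$ and $R_t$ contain $v$ whenever they meet $D_v$, so the path still connects them. Legs remain legs or vanish, and all joints are now in $S_1$. ∎

**The approximation graph.** Call a path $pxyq$ a *candidate* if $p,q\in S_3$, the segments $px$ and $yq$ are chords, and there are distinct $o,o'\in S_3$ such that each of $x,y$ is either $o$ or a stop of the line $oo'$. The following lemma is proved in Section 3.

**Lemma 4.** *For every leg $L$ with both ends in $S_1$, some candidate with the same ends has weighted length at most $(1+2\eta)^4\|L\|$.*

Let $G$ be the graph on $S_3$ in which the arc from $p$ to $q$ stores a cheapest candidate from $p$ to $q$, if one exists.

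**Theorem 1.** *Let $R$, $R_s$, $R_t$ be as in the Preliminaries, and let $0<\varepsilon\le1/2$. On a real RAM with square roots, the graph $G$, of size $O((\delta n)^2)$, can be built in $O((\delta n)^4)$ time. Given $k$ such that a path with at most $k$ links joins $R_s$ to $R_t$, a further $O(k(\delta n)^2)$ time yields a path from $R_s$ to $R_t$ with at most $3k$ links and weighted length at most $(1+\varepsilon)\|P\|$, for every such path $P$.*

*Proof.* There are $O((\delta n)^2)$ pairs $o,o'$. For each, sort $o$ and the $O(n)$ stops along the line. Consecutive points are joined by a chord or by a gap outside the region. After $O(n^2)$ preprocessing, prefix sums tell in constant time whether a segment $xy$ between two of these points lies in the region, and give its weighted length.

A face contains $O(1)$ of these points and $O(\delta)$ points of $S_3$. So there are $O(\delta n)$ choices for the chord $px$, and as many for $yq$. Listing and evaluating all candidates thus takes $O((\delta n)^4)$ time.

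Now run $k$ rounds of the Bellman–Ford recurrence to find a cheapest walk in $G$ from $R_s$ to $R_t$ with at most $k$ arcs. This takes $O(k(\delta n)^2)$ time and gives a path with at most $3k$ links. By Lemmas 1, 3 and 4, its weighted length is at most
$$(1+8\eta)(1+2\eta)^6\|P\|\le \exp(2\varepsilon/3)\,\|P\|\le(1+\varepsilon)\|P\|.\qquad∎$$

## 3 Rounding One Leg: A Rotation Approach

Call a point $o$ *remote* if it lies outside the convex hull of $R$ and satisfies $|I|\le2\eta|ox|$ for every piece $I$ and every $x\in I$. Every line contains remote points.

**Lemma 5.** *Let $j\in\{1,2\}$, and let $L=pxyq$ be a leg with line $\ell$ and with $p,q\in S_j$. Let $o\in\ell$ be remote or in $S_j$, and suppose that $\ell$ avoids $S_{j+1}\setminus\{o\}$. Then there are a line $\ell'$ through $o$ and a point of $S_{j+1}\setminus\{o\}$, and a path $px'y'q$ with $px'$ and $y'q$ chords, such that*
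$$\|px'y'q\|\le(1+2\eta)^2\|L\|.$$
*Each of $x',y'$ is either $o$ or a stop of $\ell'$.*

*Proof.* The line $\ell$ contains at most one vertex, hence no edge. Each stop $a\ne o$ on $xy$ is interior to a $(j+1)$-piece $I_a$ whose supporting line misses $o$. Call these stops *moving*. If there are none, then $x=y=o$ and we keep $L$.

Otherwise, rotate $\ell$ about $o$ in each direction until it first meets $S_{j+1}\setminus\{o\}$, obtaining lines $\ell_0$ and $\ell_1$. Keep $p,q,o$ fixed, and let each moving stop $a$ slide within $I_a$ to $a_0\in\ell_0$ or $a_1\in\ell_1$. The moving stops never reach $o$. They keep their order, because two of them can meet only at a vertex, where the rotation ends. Each chord $c$ of $L$ thus becomes a chord $c_0$ or $c_1$ in the carrier of $c$, and $L$ becomes a path $L_0$ or $L_1$ of the required form.

The total angle swept is less than $\pi$, since the line keeps meeting a piece $I_a$. The unit directions of $\ell,\ell_0,\ell_1$, chosen continuously, therefore satisfy
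$$u=\alpha u_0+\beta u_1,\qquad\alpha,\beta>0,\quad\alpha+\beta\ge1.$$
Take $o$ as the origin. For a moving stop $a$, the line of $I_a$ has an equation $\langle\nu,\cdot\rangle=1$. Also $a/|a|=\alpha\,a_0/|a_0|+\beta\,a_1/|a_1|$. Taking inner products with $\nu$ gives
$$\frac1{|a|}=\frac\alpha{|a_0|}+\frac\beta{|a_1|}.\tag{2}$$
By Lemma 2(b), or because $o$ is remote,
$$|a_0|,\ |a_1|\le(1+2\eta)|a|.\tag{3}$$

We claim that every chord $c$ of $L$ satisfies
$$\frac{\alpha|c_0|+\beta|c_1|}{\alpha+\beta}\le(1+2\eta)^2|c|.\tag{4}$$
This is clear if neither end moves. Three cases remain.

*Both ends $a,b$ move.* They lie on the same side of $o$, since $o$ is remote or is itself a stop. Subtract (2) for $b$ from (2) for $a$. As the order is kept, we get
$$\frac{|c|}{|a||b|}=\alpha\frac{|c_0|}{|a_0||b_0|}+\beta\frac{|c_1|}{|a_1||b_1|}.$$
Now (4) follows from (3) and $\alpha+\beta\ge1$.

*One end $a$ moves, and the fixed end $z\in S_j$ is not on the edge of $a$.* Lemma 2(b) gives $|c_0|,|c_1|\le|c|+|I_a|\le(1+2\eta)|c|$.

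*One end $a$ moves, and the fixed end $z\in S_j$ is on the edge of $a$.* Then $z$ is not interior to $I_a$, so distance from $z$ is an affine function on $I_a$. By (2), the expression $a=\alpha\frac{|a|}{|a_0|}a_0+\beta\frac{|a|}{|a_1|}a_1$ is a convex combination. Hence
$$|c|=\alpha\frac{|a|}{|a_0|}|c_0|+\beta\frac{|a|}{|a_1|}|c_1|,$$
and (4) again follows from (3) and $\alpha+\beta\ge1$.

Multiply (4) by $w(c)$ and sum over the chords of $L$. By (1), a weighted average of $\|L_0\|$ and $\|L_1\|$ is at most $(1+2\eta)^2\|L\|$. Take the cheaper of the two paths. ∎

*Proof of Lemma 4.* A single chord $pq$ is a candidate, with $x=y=o=p$. So let $L=pxyq$ have line $\ell$.

If $\ell$ avoids $S_2$, apply Lemma 5 with $j=1$ and a remote pivot. The result is again a leg, because $x',y'$ lie in the region and so differ from the pivot. In either case we now have a leg whose line contains a point $o\in S_2$. If that line contains another point of $S_3$, the leg is a candidate. Otherwise, Lemma 5 with $j=2$ and pivot $o$ turns it into one. The two applications cost a factor of at most $(1+2\eta)^4$. ∎
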